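\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Samuels--Feige inequalities for random matrices, and rounding with semidefinite knapsack constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized rounding respects a budget only on average. For scalar budgets, two inequalities control the violation with no assumption on the variances: the small-deviation inequality of Feige, and the deletion inequality of Harris, Pensyl, Srinivasan and Trinh. We prove versions of both for $d\times d$ positive semidefinite matrices.

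First, if $\xi_i$ are independent non-negative scalars and $0\preceq \E[\xi_i]A_i\preceq I$, then $\sum_i\xi_iA_i$ lies strictly below its mean plus $I$ with probability at least $e^{-5d}$. The constant $5$ cannot be lowered below $2$. Second, a sum of $n$ arbitrary independent positive semidefinite matrices is, with high probability, dominated by its mean after deleting $O(\sqrt{nd})$ summands. It is dominated by $1+\eta$ times its mean after deleting $O(d/\eta)$ summands. These two bounds are optimal, and they extend to sums of seminorms and to every cone with a self-concordant barrier.

As an application, the optimal additive violation for rounding a partition system under a semidefinite knapsack constraint is $\Theta(d^{3/2})$ items.
\end{abstract}

\section{Introduction}
Budget constraints are a basic obstacle to randomized rounding in clustering. We ask how far rounding can overshoot a budget when the items have matrix-valued sizes and no variance bound is available. Consider a set $\F$ of potential cluster-centers, where each $i\in\F$ has a $d\times d$ positive semidefinite (PSD) size $a_i$. A solution $\cS\subseteq\F$ is feasible for a budget matrix $B$ if $\sum_{i\in\cS}a_i\preceq B$. We call this a \emph{semidefinite knapsack constraint}. With diagonal matrices it is a system of $d$ ordinary knapsack constraints.

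Fair representation gives an example. Harris, Pensyl, Srinivasan and Trinh \cite{HPST} use knapsack constraints to limit the number of centers from each of a few groups. Suppose instead that each center has an attribute vector $v_i\in\R^d$, and put $a_i=v_iv_i^\top$. Feasibility then means that $\sum_{i\in\cS}\langle x,v_i\rangle^2\le x^\top Bx$ for every $x$. This imposes a quota on every linear combination of the attributes at once.

When a fractional solution is rounded independently, the total size is a sum of independent non-negative terms whose mean is within budget. For $d=1$, there are two ``Samuels--Feige'' inequalities for such a sum $X_1+\dots+X_n$.
\begin{itemize}
\item[(F1)] If $\E[X_i]\le1$ for all $i$, then $\sum_iX_i<\sum_i\E[X_i]+1$ with probability $\Omega(1)$ \cite{Feige}.
\item[(F2)] With probability at least $1-\delta$, deleting $O(\sqrt{n\log(1/\delta)})$ of the summands brings the sum down to at most $\sum_i\E[X_i]$ \cite{HPST}.
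\end{itemize}
Neither extends to matrices by a union bound. There are infinitely many directions to control, the event in (F1) has only constant probability in each, and the deleted set in (F2) changes with the direction. Matrix concentration inequalities \cite{Tropp,JMSW} need bounds on norms or higher moments, and they lose a logarithmic factor.

We prove matrix versions of both (F1) and (F2). We describe these first, and then turn to rounding and clustering.

\subsection{Feige's inequality for matrices}

\begin{theorem}\label{thm:feige}
Let $A_1,\dots,A_n$ be $d\times d$ PSD matrices, and let $\xi_1,\dots,\xi_n$ be independent non-negative random variables with finite means such that $\E[\xi_i]A_i\preceq I$ for all $i$. Then
\[
\Pr\Bigl(\sum_i\xi_iA_i\prec\sum_i\E[\xi_i]A_i+I\Bigr)\ge e^{-5d}.
\]
If the final term $I$ is replaced by $\epsilon I$ with $\epsilon\in(0,1]$, the probability is at least $\epsilon^{2d}e^{-5d}$.
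\end{theorem}

The bound depends neither on $n$ nor on the variances. For example, suppose that $A_i\preceq I$ and that $y\in[0,1]^n$ is rounded independently to $Y\in\{0,1\}^n$. Then $\sum_iY_iA_i\prec\sum_iy_iA_i+I$ with probability at least $e^{-5d}$, although the typical deviation may be of order $\sqrt n$. Taking $\xi_i=1-Y_i$ gives the same bound for the covering event $\sum_iY_iA_i\succ\sum_iy_iA_i-I$.

The scalar problem goes back to Samuels \cite{Samuels}. Feige's constant $1/13$ was improved several times \cite{HZZ,Garnett}, and the optimal constant $1/e$ was recently obtained by Fu et al.\ \cite{Fu}, using work of Vlassis and Thomas \cite{VT}. For commuting matrices, that result and the Harris correlation inequality \cite{Harris60} give the bound $e^{-d}$. This bound is false in general: Proposition~\ref{prop:two} shows that $5$ cannot be replaced by any constant below $2$. We do not determine the best constant.

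The closest earlier result is due to Reis and Rothvoss \cite{RR}. They show that $\sum_i\zeta_iA_i\succeq0$ with probability at least $e^{-2d}$ when the $\zeta_i$ are independent and \emph{symmetric}. Their proof uses hypercontractivity, which degenerates for skewed variables. Indeed, without symmetry and without the slack $I$ there is no positive bound, even for $d=1$. For general non-negative coefficients they prove an analogue of Markov's inequality, stated for zonotopes. Applied to the determinant, that argument gives only $(n+1)^{-d}$ in Theorem~\ref{thm:feige}.

\subsection{Additive pseudo-solutions in a cone}
In Theorem~\ref{thm:feige}, each summand is a random multiple of a fixed matrix. Some such restriction is necessary. If $X_i$ is uniform on $\{e_1e_1^\top,e_2e_2^\top\}$, then $\sum_iX_i\prec\sum_i\E[X_i]+I$ with probability only $O(1/\sqrt n)$. Summands of this kind arise whenever we select one center from each of several clusters. For them we turn to (F2).

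Our result holds in any cone that carries a suitable ``volume function'' of degree $\nu$ (Definition~\ref{def:vol}). The main examples are as follows.
\begin{center}
\begin{tabular}{lll}
Cone & Order $\preceq$ & Degree\\ \hline
$\R^m_{\ge0}$ & coordinatewise & $m$\\
$d\times d$ PSD matrices & semidefinite & $d$\\
seminorms on $\R^d$ & pointwise & $d$\\
proper cone with a $\nu$-logarithmically homogeneous & induced by the cone & $\nu$\\
\quad self-concordant barrier & &\\
any proper cone in $\R^D$ & induced by the cone & $D$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:delete}
Let $X_1,\dots,X_n$ be independent random elements, with finite means, of a cone of degree $\nu$. Let $\mu=\sum_i\E[X_i]$, let $\delta\in(0,1)$, and let $r=6\sqrt\nu+2\sqrt{\ln(2/\delta)}$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] There is a set $W\subseteq[n]$ with $|W|\le3r\sqrt n$ and $\sum_{i\notin W}X_i\preceq\mu$. More generally, for every $c\in\R^n_{\ge0}$ there is a set $W$ with $c(W)\le3r\|c\|_2$ and $\sum_{i\notin W}X_i\preceq\mu$.
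\item[(b)] For every $\eta\in(0,1]$ there is a set $W$ with $|W|\le3r^2/\eta$ and $\sum_{i\notin W}X_i\preceq(1+\eta)\mu$.
\item[(c)] There is a vector $u\in[0,1]^n$ with $\|u\|_2\le r$ and $\sum_i(1-u_i)X_i\preceq\mu$.
\end{enumerate}
\end{theorem}

For $\nu=1$, part (a) recovers (F2) for independent variables and $\delta\le1/2$. (The inequality of \cite{HPST} also allows negative association, which we do not treat.) The bounds are optimal up to constants for the first three cones in the table. Note that the PSD cone has dimension $\Theta(d^2)$, and that the cone of seminorms is infinite-dimensional once $d\ge2$.

For instance, take any random graph on $d$ vertices with independent edges. With probability $1-e^{-d}$, deleting $O(d/\eta)$ edges makes its Laplacian at most $1+\eta$ times the expected Laplacian. The seminorms $\max_{k,l\in e}|x_k-x_l|$ give the same statement for all cuts of a random hypergraph.

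Deletion has been used before to bound norms of random matrices, both for sparse random graphs \cite{FO,LLV} and for i.i.d.\ vectors in robust statistics \cite{CSV,DKP}. Those results concern specific models and leave an error term or a constant factor. Theorem~\ref{thm:delete} allows summands of any rank and with different distributions, and part (a) gives domination by the mean itself.

\subsection{Rounding and clustering results}
Adapting a definition of \cite{HPST}, we say that $\cS$ is a \emph{$q$-additive pseudo-solution} for a budget $B$ if it becomes feasible after deleting at most $q$ items. For several ordinary knapsack constraints this is more demanding than the notion in \cite{HPST}, where each constraint may have its own deleted set.

In a \emph{knapsack-partition system}, the items are divided into blocks, and we are given a fractional choice $y$ of one item per block that meets the budget. We must select one actual item from each block. Under a semidefinite budget, moving to an extreme point leaves $O(d^2)$ fractional blocks, and so gives an $O(d^2)$-additive pseudo-solution. The diagonal case suggests that $O(d)$ might be possible. The truth lies in between.

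\begin{theorem}\label{thm:round}
Given a knapsack-partition system with $d\times d$ PSD sizes, one can sample in expected polynomial time a selection $Y$ with $\E[Y]=y$ that is an $O(d^{3/2})$-additive pseudo-solution with probability at least $1-e^{-d}$. Conversely, for every $d\ge2$ there is a system, with rank-one sizes and blocks of two items, in which every selection needs $\Omega(d^{3/2})$ deletions.
\end{theorem}

In the \emph{semidefinite knapsack center} problem, we are given a metric on facilities and clients, and we seek a feasible $\cS$ that minimizes $\max_j\dist(j,\cS)$ over clients $j$. We assume that its semidefinite relaxation is solved exactly; otherwise the tolerance of the solver is added to the budget.

\begin{theorem}\label{thm:center}
Let $\gamma,\eta\in(0,1)$. Each of the following solutions $\cS$, with $\dist(j,\cS)\le3\cdot\OPT$ for all clients $j$, can be sampled in expected polynomial time.
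\begin{enumerate}
\item[(a)] An $O(d^{3/2})$-additive pseudo-solution for $B$.
\item[(b)] An $O\bigl(d^2\sqrt{(d+\log(1/\gamma))/\gamma}\bigr)$-additive pseudo-solution for $B$.
\item[(c)] An $O\bigl((d+\log(1/\gamma))/\eta\bigr)$-additive pseudo-solution for $(1+\eta)B$.
\end{enumerate}
In (b) and (c), every client also has $\E[\dist(j,\cS)]\le(1+2/e+\gamma)\cdot\OPT$.
\end{theorem}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a vector $c$ and a set $W$ of indices, $c(W)$ is the sum of the entries indexed by $W$. Matrices ordered by $\preceq$ are real and symmetric. We write $A\prec B$ when $B-A$ is positive definite, and $\|A\|$ for the operator norm. A cone in $\R^D$ is \emph{proper} if it is closed, convex, pointed and full-dimensional.

\subsection{Organization}
Section~\ref{sec:feige} proves Theorem~\ref{thm:feige} and Section~\ref{sec:delete} proves Theorem~\ref{thm:delete}. These two sections can be read independently. Sections~\ref{sec:round} and~\ref{sec:center} give the applications to rounding and clustering. The appendix verifies the table of cones and gives the example that limits the constant in Theorem~\ref{thm:feige}.

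\section{A small-deviation inequality for matrices}\label{sec:feige}
We first normalize the problem. Discard the terms with $\E[\xi_i]A_i=0$, and rescale the others so that $\E[\xi_i]=1$ and $0\ne A_i\preceq I$. Put $\zeta_i=1-\xi_i$, so that $\E[\zeta_i]=0$ and $\zeta_i\le1$. We need a lower bound on the probability of the event
\[
\mathcal E=\Bigl\{\epsilon I+\sum_i\zeta_iA_i\succ0\Bigr\}.
\]

Here is an overview, for $\epsilon=1$. We tilt the law of each $\zeta_i$ upward, and we collect part of the resulting drift, say $z_i$, in advance. The sum then becomes a walk that starts at $M=I+\sum_iz_iA_i$ and takes steps $(\zeta_i-z_i)A_i$. We follow the walk with a potential function that vanishes outside the positive definite cone and is bounded by one. A bounded potential cannot be convex along the steps, but the rest of the drift will compensate for this. Finally, the strength of the $i$th tilt is proportional to the size of $A_i$ relative to $M$ itself. This self-consistent choice, which resembles the definition of Lewis weights \cite{CP}, makes the total cost of tilting $e^{O(d)}$ for every $n$.

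\subsection{The potential function and the tilt}
For a fixed matrix $N\succ0$, define
\[
\Phi(Z)=\frac{\det Z}{\det(Z+N)}=\frac{1}{\det(I+N^{1/2}Z^{-1}N^{1/2})}\quad\text{if }Z\succ0,\qquad \Phi(Z)=0\quad\text{otherwise.}
\]
The second formula shows that $0\le\Phi\le1$ and that $\Phi$ is non-decreasing in the semidefinite order.

\begin{lemma}\label{lem:step}
Let $Z\succ0$ and $0\preceq A\preceq\alpha N$, where $\alpha>0$. There is a number $\Delta\ge0$ such that
\[
\Phi(Z+sA)\ge\Phi(Z)\Bigl(1+\Delta\,\frac{s}{1+\alpha s}\Bigr)\qquad\text{for all }s>-1/\alpha.
\]
\end{lemma}
\begin{proof}
Let $C=A^{1/2}Z^{-1}A^{1/2}$ and $C'=A^{1/2}(Z+N)^{-1}A^{1/2}$. Then $0\preceq C'\preceq C$. Also $C'\preceq A^{1/2}N^{-1}A^{1/2}\preceq\alpha I$, because the middle matrix has the same eigenvalues as $N^{-1/2}AN^{-1/2}$. We take $\Delta=\tr(C-C')$.

Fix $s>-1/\alpha$. Then $T=I+sC'\succ0$, and
\[
I+sC=T^{1/2}(I+sH)T^{1/2},\qquad\text{where }H=T^{-1/2}(C-C')T^{-1/2}\succeq0.
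\]
For either sign of $s$, the function $x\mapsto s/(1+sx)$ is non-increasing on $[0,\alpha]$. Hence $sT^{-1}\succeq\frac{s}{1+\alpha s}I$, and
\[
s\tr H=\tr\bigl(sT^{-1}(C-C')\bigr)\ge\Delta\,\frac{s}{1+\alpha s}.
\]
It therefore suffices to show that $\Phi(Z+sA)\ge\Phi(Z)(1+s\tr H)$.

This is trivial if $1+s\tr H\le0$. Otherwise $I+sH\succ0$, so $I+sC\succ0$. Since $C$ has the same eigenvalues as $Z^{-1/2}AZ^{-1/2}$, we get $Z+sA\succ0$. Sylvester's determinant identity now gives
\[
\frac{\Phi(Z+sA)}{\Phi(Z)}=\frac{\det(I+sC)}{\det(I+sC')}=\det(I+sH)\ge1+s\tr H.
\]
The last step uses $\prod_k(1+x_k)\ge1+\sum_kx_k$, which holds when the numbers $x_k>-1$ all have the same sign.
\end{proof}

We next construct a tilt under which the quantity $s/(1+\alpha s)$ has mean zero.

\begin{lemma}\label{lem:tilt}
Let $\zeta\le1$ be a random variable with mean zero. For $\theta\in(0,1/4]$, define
\[
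L=(1+\theta\zeta)_+,\qquad m_k=\E[L^k],\qquad\kappa(\theta)=\frac{m_2}{m_1}-1,
\]
and let $\tilde\E$ denote expectation under the law with density $L^2/m_2$. Write $\kappa=\kappa(\theta)$.
\begin{enumerate}
\item[(a)] The function $\kappa(\theta)$ is continuous, and $0\le\kappa\le\theta$.
\item[(b)] Let $s=\zeta-\kappa/\theta$ and $\alpha=\theta/(1+\kappa)$. Under the tilted law, $s>-1/\alpha$ almost surely and $\tilde\E[s/(1+\alpha s)]=0$.
\item[(c)] $\E[(L^2/m_2)^2]\le1+\frac{81}{16}\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $0\le L\le1+\theta$ and $m_1\ge\E[1+\theta\zeta]=1$. Thus $m_1\le m_1^2\le m_2\le(1+\theta)m_1$, which gives the bounds in (a). Continuity follows from bounded convergence.

For (b), note that $1+\alpha s=(1+\theta\zeta)/(1+\kappa)$. On the event $L>0$, which has tilted probability one, this equals $L/(1+\kappa)>0$. So
\[
\tilde\E\Bigl[\frac{\alpha s}{1+\alpha s}\Bigr]=\tilde\E\Bigl[1-\frac{1+\kappa}{L}\Bigr]=1-\frac{(1+\kappa)m_1}{m_2}=0.
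\]

For (c), we have $\E[(L-1)^2]=m_2-2m_1+1\le m_2-m_1=\kappa m_1\le\kappa m_2^2$. Since $L+1\le9/4$,
\[
m_4-m_2^2=\operatorname{Var}(L^2)\le\E[(L^2-1)^2]\le\tfrac{81}{16}\,\E[(L-1)^2]\le\tfrac{81}{16}\,\kappa m_2^2.\qedhere
\]
\end{proof}

\subsection{Formal proof of Theorem~\ref{thm:feige}}
Let $\kappa_i(\cdot)$ be the function given by Lemma~\ref{lem:tilt} for $\zeta_i$.

\textbf{Part I: choosing the tilts.} For $z\in[0,1]^n$, define
\[
M(z)=I+\sum_iz_iA_i,\qquad\theta_i(z)=\tfrac14\bigl\|M(z)^{-1/2}A_iM(z)^{-1/2}\bigr\|.
\]
Since $0\ne A_i\preceq I\preceq M(z)$, we have $\theta_i(z)\in(0,1/4]$. By Lemma~\ref{lem:tilt}(a), the map $z\mapsto\bigl(\kappa_i(\theta_i(z))/\theta_i(z)\bigr)_{i\in[n]}$ is continuous and sends $[0,1]^n$ to itself. By Brouwer's theorem it has a fixed point $z$. Write $M$, $\theta_i$ and $\kappa_i=\theta_iz_i$ for the values at this point. The norm of a PSD matrix is at most its trace, so
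\begin{equation}\label{eq:cost}
\sum_i\kappa_i\le\frac14\sum_iz_i\tr(M^{-1}A_i)=\frac14\tr(I-M^{-1})\le\frac d4.
\end{equation}
Let $\widetilde\Pr$ be the product law in which each $\zeta_i$ is tilted with parameter $\theta_i$.

\textbf{Part II: the tilted walk.} Use the potential $\Phi$ with $N=5M$. Put $s_i=\zeta_i-z_i$ and $\alpha_i=\theta_i/(1+\kappa_i)$. Since $\kappa_i\le1/4$, we have $\alpha_i\ge4\theta_i/5$, and hence $A_i\preceq4\theta_iM\preceq\alpha_iN$. Define
\[
Z_0=\epsilon I+\sum_iz_iA_i,\qquad Z_i=Z_{i-1}+s_iA_i\quad(i=1,\dots,n).
\]
Then $\mathcal E$ is the event $Z_n\succ0$.

We claim that $\tilde\E[\Phi(Z_i)\mid\zeta_1,\dots,\zeta_{i-1}]\ge\Phi(Z_{i-1})$. If $Z_{i-1}\succ0$, this follows from Lemma~\ref{lem:step} and Lemma~\ref{lem:tilt}(b), because $\Delta$ does not depend on $\zeta_i$. Otherwise the right side is zero. Since $Z_0\succeq\epsilon M$, we conclude that
\[
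\widetilde\Pr(\mathcal E)\ge\tilde\E[\Phi(Z_n)]\ge\Phi(\epsilon M)=\Bigl(\frac{\epsilon}{5+\epsilon}\Bigr)^d\ge(\epsilon/6)^d.
\]

\textbf{Part III: removing the tilt.} By Cauchy--Schwarz, independence, Lemma~\ref{lem:tilt}(c) and Eq.~\eqref{eq:cost},
\[
\widetilde\Pr(\mathcal E)^2\le\Pr(\mathcal E)\prod_i\bigl(1+\tfrac{81}{16}\kappa_i\bigr)\le\Pr(\mathcal E)\,e^{81d/64}.
\]
As $\ln36+81/64<5$, this gives $\Pr(\mathcal E)\ge\epsilon^{2d}e^{-5d}$. \qed

\section{A concentration inequality for pseudo-solutions in a cone}\label{sec:delete}
We begin with the class of cones to which Theorem~\ref{thm:delete} applies. Let $V$ be a separable Banach space, ordered by a closed convex cone $V_+$. The summands come from a closed convex cone $K\subseteq V_+$, and their means are Bochner integrals. In all our examples except seminorms, $V$ is finite-dimensional and $K=V_+$.

\begin{definition}[Volume function]\label{def:vol}
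The cone $K$ has \emph{degree $\nu\ge1$} if there is a continuous function $P:V\to[0,\infty)$, not identically zero, with the following properties.
\begin{itemize}
\item[(V1)] $P(sz)=s^\nu P(z)$ for all $s>0$.
\item[(V2)] $P$ is non-decreasing with respect to $\preceq$, and it vanishes outside $V_+$.
\item[(V3)] If $P(z)>0$, then $g_z(x)=\frac{d}{ds}\ln P(z+sx)\big|_{s=0}$ exists for every $x\in V$ and is linear in $x$.
\item[(V4)] For all $z\in V$ and $a\in K$, the function $s\mapsto P(z+sa)$ is convex on $\R$.
\end{itemize}
\end{definition}

The reader may keep in mind the PSD cone, where $P(z)=\det z$ for $z\succ0$ and $g_z(x)=\tr(z^{-1}x)$. Proposition~\ref{prop:examples} treats all the cones in the table. The combination of (V1) and (V4) is the key idea of Reis and Rothvoss \cite{RR} for zonotopes and determinants. Saunderson \cite{Saunderson} used the barrier parameter in place of the dimension for sparsification in general cones.

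Whenever $P(z)>0$, the definition gives
\begin{gather}
g_z(z)=\nu,\qquad g_z(x)\ge0\ \text{ for }x\succeq0,\label{eq:euler}\\
P(z+sa)\ge P(z)\bigl(1+s\,g_z(a)\bigr)\qquad\text{for all }a\in K,\ s\in\R.\label{eq:tangent}
\end{gather}
We fix a point $z_0$ with $P(z_0)>0$.

Before the proof, let us see why Theorem~\ref{thm:delete} is tight. Let $n\ge m\ge2$, let each $X_i$ be a uniformly random basis vector of $\R^m$, and let $n_k$ be the number of $i$ with $X_i=e_k$. Part (a) requires at least $\sum_k(n_k-n/m)_+$ deletions, which has mean $\Omega(\sqrt{nm})$. The same quantity is a lower bound on $\|u\|_1\le\sqrt n\|u\|_2$ in part (c). For $n=m\lceil\eta^{-2}\rceil$, part (b) requires at least $\sum_k(n_k-(1+\eta)n/m)_+$ deletions, which has mean $\Omega(m/\eta)$. Replacing $e_k$ by the matrix $e_ke_k^\top$ or the seminorm $|x_k|$ gives the same bounds for matrices and seminorms.

The proof has three steps. We first prove part (c) for a random splitting of a fixed sum. We then show that fractional deletions can be made integral. Finally, we pass to general summands by symmetrization.

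\subsection{Random splittings}

\begin{lemma}\label{lem:signs}
Let $a_1,\dots,a_n\in K$. For each $\sigma\in\{-1,1\}^n$ one can choose $u(\sigma)\in[0,1]^n$, supported on $\{i:\sigma_i=-1\}$, such that
\[
\sum_{i:\sigma_i=-1}(1-u_i(\sigma))\,a_i\preceq\sum_{i:\sigma_i=1}a_i,
\]
and such that $\E\|u(\sigma)\|_2^2\le8\nu$ when $\sigma$ is uniformly random.
\end{lemma}

The proof compares the optimal deletions before and after one sign is flipped, in the spirit of the sampling lemma of \cite{GW}.

\begin{proof}
Fix $\epsilon>0$. For each $\sigma$, define
\[
f(\sigma)=\max_u\ e^{-\|u\|_2^2/8}\,P\Bigl(\epsilon z_0+\sum_i(\sigma_i+u_i)a_i\Bigr),
\]
where $u$ ranges over the vectors in $[0,1]^n$ supported on $\{i:\sigma_i=-1\}$. Setting all these coordinates to one shows that $f(\sigma)\ge P(\epsilon z_0)>0$. Fix a maximizer $u(\sigma)$, let $z(\sigma)\succeq0$ be the corresponding argument of $P$, and put
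\[
T_i(\sigma)=(\sigma_i+u_i(\sigma))\,g_{z(\sigma)}(a_i).
\]
By Eq.~\eqref{eq:euler},
\begin{equation}\label{eq:sumT}
\sum_iT_i(\sigma)=\nu-\epsilon\,g_{z(\sigma)}(z_0)\le\nu.
\end{equation}

Now fix $i$, and let $\sigma^-,\sigma^+$ be two sign vectors that differ only in coordinate $i$, with $\sigma_i^\pm=\pm1$. Write $w=u_i(\sigma^-)$ and $\beta^\pm=g_{z(\sigma^\pm)}(a_i)\ge0$. We claim that
\begin{equation}\label{eq:pair}
T_i(\sigma^+)+T_i(\sigma^-)=\beta^+-(1-w)\beta^-\ge w^2/8.
\end{equation}

At the maximizer for $\sigma^-$, the logarithm of the objective has derivative $\beta^--w/4$ in coordinate $i$. This derivative is at most zero if $w<1$. It is at least zero if $w>0$ by optimality, and also if $w=0$ because $\beta^-\ge0$. So in all cases
\begin{equation}\label{eq:kkt}
\beta^-\ge w/4\qquad\text{and}\qquad(1-w)\beta^-=(1-w)w/4.
\end{equation}

Changing coordinate $i$ of $u(\sigma^-)$ to zero gives a candidate for $\sigma^+$, at the point $z(\sigma^-)+(2-w)a_i$. Changing coordinate $i$ of $u(\sigma^+)$ to $w$ gives a candidate for $\sigma^-$, at the point $z(\sigma^+)-(2-w)a_i$. By Eq.~\eqref{eq:tangent},
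\begin{align*}
f(\sigma^+)&\ge f(\sigma^-)\,e^{w^2/8}\bigl(1+(2-w)\beta^-\bigr),\\
f(\sigma^-)&\ge f(\sigma^+)\,e^{-w^2/8}\bigl(1-(2-w)\beta^+\bigr).
\end{align*}
Substituting the second bound into the first gives $(1+(2-w)\beta^-)(1-(2-w)\beta^+)\le1$. With Eq.~\eqref{eq:kkt}, this yields
\[
\beta^+\ge\frac{\beta^-}{1+(2-w)\beta^-}\ge\frac{\beta^-}{1+2\beta^-}\ge\frac{w/4}{1+w/2}\ge\frac w4\Bigl(1-\frac w2\Bigr).
\]
Subtracting $(1-w)\beta^-=(1-w)w/4$ proves Eq.~\eqref{eq:pair}.

Since $u_i(\sigma^+)=0$, averaging Eq.~\eqref{eq:pair} over all such pairs gives $\E[T_i]\ge\E[u_i^2]/8$. Summing over $i$ and using Eq.~\eqref{eq:sumT}, we get $\E\|u\|_2^2\le8\nu$. Finally, let $\epsilon\to0$ along a sequence on which all $2^n$ vectors $u(\sigma)$ converge. As $V_+$ is closed, the limits satisfy $\sum_i(\sigma_i+u_i(\sigma))a_i\succeq0$.
\end{proof}

\subsection{From fractional to integral deletion}
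The next lemma is deterministic. Its proof follows the local-search analyses of determinant maximization \cite{MSTX}. For rank-one matrices it is related to one-sided spectral rounding \cite{ALSW,LZ}.

\begin{lemma}\label{lem:integral}
Let $a_1,\dots,a_n\in K$, $u\in[0,1]^n$ and $b\in V$ satisfy $\sum_i(1-u_i)a_i\preceq b$. For every $c\in[0,1/2]^n$ there is a set $W\subseteq[n]$ with
\[
\sum_{i\notin W}a_i\preceq b\qquad\text{and}\qquad c(W)\le\nu+2\sum_ic_iu_i.
\]
In particular, taking all $c_i=1/2$, there is such a set with $|W|\le2\nu+2\|u\|_1$.
\end{lemma}
\begin{proof}
We may assume that $P(b)>0$. Indeed, $P(b+\epsilon z_0)>0$ for every $\epsilon>0$, and some set $W$ will serve for a sequence of values $\epsilon\to0$.

Choose $W$ to maximize $P\bigl(b-\sum_{i\notin W}a_i\bigr)\prod_{i\in W}(1-c_i)$. The maximum is positive, since $W=[n]$ is allowed. So $z=b-\sum_{i\notin W}a_i$ has $P(z)>0$, and hence $z\succeq0$. Moreover $z\succeq\sum_{i\in W}(1-u_i)a_i-\sum_{i\notin W}u_ia_i$, so Eq.~\eqref{eq:euler} gives
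\begin{equation}\label{eq:local}
\nu\ge\sum_{i\in W}(1-u_i)g_z(a_i)-\sum_{i\notin W}u_ig_z(a_i).
\end{equation}
For $i\in W$, optimality gives $P(z-a_i)\le(1-c_i)P(z)$, so $g_z(a_i)\ge c_i$ by Eq.~\eqref{eq:tangent}. For $i\notin W$, it gives $(1-c_i)P(z+a_i)\le P(z)$, so $g_z(a_i)\le c_i/(1-c_i)\le2c_i$. Substituting into Eq.~\eqref{eq:local} yields $\nu\ge c(W)-2\sum_ic_iu_i$.
\end{proof}

Only local optimality was used, so the argument gives an algorithm. The algorithm does not need to know $u$.

\begin{algorithm}[H]
\caption{$\textsc{Trim}(a_1,\dots,a_n,b)$}
\begin{algorithmic}[1]
\STATE Define $\Psi(W)=2^{-|W|}P\bigl(b-\sum_{i\notin W}a_i\bigr)$, and set $W\gets[n]$.
\WHILE{adding or removing one index of $W$ multiplies $\Psi(W)$ by at least $3/2$}
\STATE Make that change.
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:trim}
Suppose that $P(b)>0$ and $\sum_i(1-u_i)a_i\preceq b$ for some $u\in[0,1]^n$. Then \textsc{Trim} stops within $2n$ iterations, and it returns $W$ with $\sum_{i\notin W}a_i\preceq b$ and $|W|\le4\nu+8\|u\|_1$.
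\end{proposition}
\begin{proof}
The value $\Psi(W)$ starts at $2^{-n}P(b)$ and never exceeds $P(b)$, which bounds the number of iterations. It stays positive, so the output is feasible. At termination, Eq.~\eqref{eq:tangent} gives $g_z(a_i)>1/4$ for $i\in W$ and $g_z(a_i)<2$ for $i\notin W$. Then Eq.~\eqref{eq:local} gives $\nu\ge|W|/4-2\|u\|_1$.
\end{proof}

For PSD matrices, \textsc{Trim} only evaluates determinants. In our applications the range of $b$ contains the range of every $a_i$, so we can ensure $P(b)>0$ by restricting to that subspace.

\subsection{Formal proof of Theorem~\ref{thm:delete}}
For $x\in K^n$ and $b\succeq0$, call $u\in[0,1]^n$ a \emph{witness} for $(x,b)$ if $\sum_i(1-u_i)x_i\preceq b$. The all-ones vector is always a witness. Let $\rho(x,b)$ be the least Euclidean norm of a witness. Since $V_+$ is closed and $[0,1]^n$ is compact, the minimum is attained and $\rho$ is lower semicontinuous. Averaging witnesses shows that $\rho(x,b)^2$ is convex in $b$.

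\textbf{Part I: the second moment.} Let $a=(a_i)$ and $a'=(a'_i)$ be independent copies of $X=(X_i)$, and let $\sigma$ be an independent uniform sign vector. Set $(X_i,X_i')=(a_i,a_i')$ if $\sigma_i=-1$, and $(X_i,X_i')=(a_i',a_i)$ otherwise. Then $X$ and $X'$ are independent, and each has the original distribution.

Condition on $a$ and $a'$. Apply Lemma~\ref{lem:signs} to $a$ with signs $\sigma$, and to $a'$ with signs $-\sigma$. We obtain vectors $u,u'$ with disjoint supports such that
\[
\sum_{\sigma_i=-1}(1-u_i)X_i\preceq\sum_{\sigma_i=1}X_i',\qquad\sum_{\sigma_i=1}(1-u_i')X_i\preceq\sum_{\sigma_i=-1}X_i'.
\]
Adding these shows that $u+u'$ is a witness for $(X,\sum_iX_i')$. So $\E[\rho(X,\sum_iX_i')^2]\le16\nu$. Jensen's inequality over $X'$ then gives
\[
\E[\rho(X,\mu)^2]\le16\nu.
\]

\textbf{Part II: the tail.} Let $\mathcal A=\{x\in K^n:\rho(x,\mu)\le6\sqrt\nu\}$. By Markov's inequality, $\Pr(X\in\mathcal A)\ge1/2$. For $x,x'\in K^n$, let $h(x,x')\in\{0,1\}^n$ indicate the coordinates in which they differ. Let $\tau(x)$ be the least Euclidean norm of a point in the convex hull of $\{h(x,x'):x'\in\mathcal A\}$. Talagrand's convex distance inequality \cite{Talagrand} states that
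\[
\E\bigl[e^{\tau(X)^2/4}\bigr]\le1/\Pr(X\in\mathcal A).
\]
So $\tau(X)\le2\sqrt{\ln(2/\delta)}$ with probability at least $1-\delta$.

We claim that $\rho(x,\mu)\le6\sqrt\nu+\tau(x)$. Each $x'\in\mathcal A$ has a witness $u'$ of norm at most $6\sqrt\nu$. Raising $u'_i$ to one wherever $x_i\ne x_i'$ gives a witness for $(x,\mu)$ that is coordinatewise at most $u'+h(x,x')$. The witnesses for $(x,\mu)$ form a convex set, so we may average them with the coefficients that attain $\tau(x)$. The triangle inequality proves the claim.

Thus part (c) holds with probability at least $1-\delta$.

\textbf{Part III: the deleted sets.} Let $u$ be as in part (c). We deduce (a) and (b) deterministically.

For (a), the case $c=0$ is trivial, so rescale to have $\|c\|_2=\sqrt\nu$. First delete every index with $c_i>1/2$, at a cost of at most $2\|c\|_2^2=2\nu$. Then apply Lemma~\ref{lem:integral} to the remaining indices, at a cost of at most $\nu+2r\sqrt\nu$. The total is at most $(3\sqrt\nu+2r)\|c\|_2\le3r\|c\|_2$. The bound on $|W|$ is the case of equal costs.

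For (b), define $\hat u\in[0,1]^n$ by $1-\hat u_i=\min\{1,(1+\eta)(1-u_i)\}$. Then $\sum_i(1-\hat u_i)X_i\preceq(1+\eta)\mu$. Since $s-\eta\le s^2/(4\eta)$ for all real $s$,
\begin{equation}\label{eq:slack}
\hat u_i=\bigl((1+\eta)u_i-\eta\bigr)_+\le u_i^2/\eta,\qquad\text{and so}\qquad\|\hat u\|_1\le r^2/\eta.
\end{equation}
Lemma~\ref{lem:integral} now gives $|W|\le2\nu+2r^2/\eta\le3r^2/\eta$. \qed

\medskip
We remark that part (c) also gives a uniform self-normalized bound. By Cauchy--Schwarz, every linear functional $\Lambda$ that is non-negative on $V_+$ satisfies
\[
\sum_i\Lambda(X_i)-\Lambda(\mu)\le r\Bigl(\sum_i\Lambda(X_i)^2\Bigr)^{1/2}.
\]
For matrices, this holds for all functionals $X\mapsto\tr(CX)$ with $C\succeq0$ at once, with $r=O(\sqrt{d+\log(1/\delta)})$.

\section{Knapsack-partition systems and rounding}\label{sec:round}
Formally, a knapsack-partition system over a cone $K$ consists of a partition $\G$ of a finite set $U$, sizes $a_j\in K$ for $j\in U$, and a vector $y\in[0,1]^U$ with $y(G)=1$ for each block $G\in\G$. We take the budget to be $B=\sum_jy_ja_j$. A \emph{selection} is a vector $Y\in\{0,1\}^U$ with $Y(G)=1$ for each block. \emph{Independent selection} picks one item from each block independently, according to $y$. It misses a set $T\subseteq U$ with probability
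\[
Q(T,y)=\prod_{G\in\G}(1-y(T\cap G)).
\]

\subsection{Dependent rounding followed by deletion}
We use the Knapsack-Partition Rounding (KPR) algorithm of Harris et al.

\begin{theorem}[{\cite[Section 3.1]{HPST}}]\label{thm:kpr}
Given $D$ real linear functions on $\R^U$ and an integer $t>12D$, \textsc{KPR} produces in expected polynomial time a random vector $\tilde Y\in[0,1]^U$ with the following properties. It agrees with $y$ on the $D$ linear functions and on all block sums. It has at most $2t$ fractional entries, and $\E[\tilde Y]=y$. For each $T\subseteq U$, it satisfies $\E[Q(T,\tilde Y)]\le Q(T,y)+O(D^2/t)$.
\end{theorem}

\begin{theorem}\label{thm:conicround}
Suppose that $K$ has degree $\nu$ and that the sizes span a space of dimension at most $D$. Run \textsc{KPR} with $t>12D$ on the coordinates of $\sum_jy_ja_j$, and let $Y$ be obtained from $\tilde Y$ by independent selection. Then $\E[Y]=y$, and $\Pr(Y(T)=0)\le Q(T,y)+O(D^2/t)$ for each $T\subseteq U$. With probability at least $1-\delta$, the selection $Y$ is an $O\bigl(\sqrt{t(\nu+\log(1/\delta))}\bigr)$-additive pseudo-solution. For PSD sizes, \textsc{Trim} then finds a deleted set of this size in polynomial time.
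\end{theorem}
\begin{proof}
The first two claims follow from Theorem~\ref{thm:kpr}, since $\E[Y\mid\tilde Y]=\tilde Y$ and $\Pr(Y(T)=0\mid\tilde Y)=Q(T,\tilde Y)$.

Now condition on $\tilde Y$. A block that contains a fractional entry contains at least two, so there are $n\le t$ such blocks. The sizes selected from them are independent elements of $K$. Their means, together with the sizes already chosen in the other blocks, add up to $\sum_j\tilde Y_ja_j=B$. By Theorem~\ref{thm:delete}(a), with probability at least $1-\delta$ it suffices to delete $3r\sqrt t$ of them. By Theorem~\ref{thm:delete}(c) and Proposition~\ref{prop:trim}, running \textsc{Trim} on these $n$ sizes deletes at most $\min\{n,4\nu+8r\sqrt n\}=O(r\sqrt t)$ of them.
\end{proof}

The first half of Theorem~\ref{thm:round} is the case $\nu=d$, $D=d(d+1)/2$, $t=13D$ and $\delta=e^{-d}$.

\subsection{A matching lower bound}
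We now prove the second half of Theorem~\ref{thm:round}. Let $\Gamma$ be a graph on $[d]$, identified with its edge set. For each edge $kl$, create a block of two items, with sizes
\[
(e_k+e_l)(e_k+e_l)^\top\qquad\text{and}\qquad(e_k-e_l)(e_k-e_l)^\top,
\]
and give each item the value $1/2$. The budget $B$ is then the diagonal matrix of degrees.

Suppose that a selection becomes feasible after deleting the items of a set $W\subseteq\Gamma$ of blocks. Let $Z\succeq0$ be $B$ minus the total size of the remaining items. Then $\tr Z=2|W|$. For $k<l$, we have $|Z_{kl}|=1$ if $kl\in\Gamma\setminus W$, and $Z_{kl}=0$ otherwise. Put $\sigma_{kl}=1$ for edges and $\sigma_{kl}=-1$ for non-edges, and define
\[
\omega=\max_{C\succeq0,\ \tr C\le1}\ \sum_{k<l}\sigma_{kl}|C_{kl}|\ \ge0.
\]
Then $|\Gamma|-|W|=\sum_{k<l}\sigma_{kl}|Z_{kl}|\le2|W|\,\omega$, so
\begin{equation}\label{eq:lower}
|W|\ge|\Gamma|/(1+2\omega).
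\end{equation}

Now choose $\Gamma$ uniformly at random, so that the $\sigma_{kl}$ are independent signs. Let $\Sigma$ be the symmetric matrix with these entries and zero diagonal. The contraction principle \cite[Theorem 4.12]{LT} says that applying a $1$-Lipschitz function fixing zero to each coordinate at most doubles the expected supremum of the absolute value of a Rademacher sum. Hence
\[
\E[\omega]\le2\,\E\max_{C\succeq0,\ \tr C\le1}\Bigl|\sum_{k<l}\sigma_{kl}C_{kl}\Bigr|=\E\|\Sigma\|=O(\sqrt d),
\]
by the standard bound on the norm of a random sign matrix. We have $\omega\le3\E[\omega]$ with probability at least $2/3$, and $|\Gamma|\ge d(d-1)/4$ with probability at least $1/2$. So some graph has both properties. For this graph, Eq.~\eqref{eq:lower} gives $|W|=\Omega(d^{3/2})$ for every selection. \qed

\section{The semidefinite knapsack center problem}\label{sec:center}
We prove Theorem~\ref{thm:center}, using the reduction to a partition system from \cite[Section 7.1]{HPST}. Let $R$ be the smallest client--facility distance for which there is a vector $y\in[0,1]^\F$ with
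\[
\sum_iy_ia_i\preceq B,\qquad\sum_{i:\,\dist(i,j)\le R}y_i\ge1\quad\text{for every client }j.
\]
Clearly $R\le\OPT$. Split facilities into co-located copies of the same size, so that each client $j$ has a set $F_j$ of facilities within distance $R$ with $y(F_j)=1$. Take a maximal pairwise disjoint family of the sets $F_j$ as blocks. Put each remaining facility $i$ in a block with a dummy item of size zero and value $1-y_i$.

Given a selection $Y$, open every facility that has a selected copy. A facility with several selected copies is paid for only once, so a $q$-additive selection gives a $q$-additive pseudo-solution $\cS$. Every $F_j$ meets one of the chosen sets $F_{j'}$, so $\dist(j,\cS)\le3R$ always. Also $\dist(j,\cS)\le R$ unless $Y(F_j)=0$. Thus
\[
\E[\dist(j,\cS)]\le R\bigl(1+2\Pr(Y(F_j)=0)\bigr),\qquad\text{while}\qquad Q(F_j,y)\le e^{-y(F_j)}=1/e.
\]

Let $D=d(d+1)/2$. The three parts use the following roundings.
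\begin{enumerate}
\item[(a)] Apply Theorem~\ref{thm:conicround} with $t=13D$ and $\delta=1/2$.
\item[(b)] Apply Theorem~\ref{thm:conicround} with $\delta=\gamma/10$ and $t=\Theta(D^2/\gamma)$, with $t$ large enough that the error term $O(D^2/t)$ is at most $\gamma/4$.
\item[(c)] Use independent selection, and run \textsc{Trim} with $b=(1+\eta)\sum_iy_ia_i$. Take $\delta=\gamma/10$. By Eq.~\eqref{eq:slack} and Proposition~\ref{prop:trim}, at most $4d+8r^2/\eta$ items are deleted with probability at least $1-\delta$.
\end{enumerate}
In each case, repeat until \textsc{Trim} returns a set of the promised size. This takes at most two attempts in expectation. In (b) and (c), conditioning on success gives
\[
\E[\dist(j,\cS)]\le\frac{1+2/e+\gamma/2}{1-\gamma/10}\,R\le(1+2/e+\gamma)\cdot\OPT.
\]
This completes the proof. \qed

\appendix
\section{Some technical lemmas}

\begin{proposition}\label{prop:examples}
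The cones in the table of Section 1.2 have the stated degrees.
\end{proposition}
\begin{proof}
In each case $P$ will be continuous, monotone, and positive exactly on the interior of $V_+$. The set of $s$ with $P(z+sa)>0$ is then empty, all of $\R$, or a half-line $(s_0,\infty)$. A non-decreasing convex function on $(s_0,\infty)$ that tends to zero at $s_0$ remains convex when extended by zero. So it suffices to check (V4) where $P$ is positive.

\emph{PSD matrices and $\R^m_{\ge0}$.} Let $P(z)=\det z$ for $z\succ0$, and $P(z)=0$ otherwise. Properties (V1)--(V3) are clear. For $z\succ0$ we have $\det(z+sa)=\det z\prod_k(1+s\lambda_k)$, where $\lambda_k\ge0$ are the eigenvalues of $z^{-1/2}az^{-1/2}$. A product of positive non-decreasing affine functions is convex, which gives (V4). Restricting to diagonal matrices gives $\R^m_{\ge0}$.

\emph{Cones with a barrier.} Let $F$ be a self-concordant barrier for a proper cone $K$, with $F(sz)=F(z)-\nu\ln s$. Let $P=e^{-F}$ on the interior of $K$, and $P=0$ elsewhere. This is continuous because $F\to\infty$ at the boundary, and (V1) and (V3) are clear. For $z$ in the interior and $a\in K$, we have $-DF(z)[a]\ge(D^2F(z)[a,a])^{1/2}$ by \cite[Theorem 5.1.14]{Nesterov}. So $\varphi(s)=F(z+sa)$ satisfies $\varphi'\le0$ and $(e^{-\varphi})''=((\varphi')^2-\varphi'')e^{-\varphi}\ge0$. This gives (V2) and (V4). Every proper cone in $\R^D$ has such a barrier with $\nu=D$ \cite{Hildebrand}.

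\emph{Seminorms.} Let $V$ be the space of even continuous functions on the unit sphere of $\R^d$, ordered pointwise, and let $K$ consist of the restrictions of seminorms. Define
\[
[z]=\{x\in\R^d:\langle x,v\rangle\le z(v)\text{ for all unit vectors }v\},\qquad P(z)=\vol([z]).
\]
If $z(v)\le0$ for some $v$, then $[z]\subseteq v^\perp$ because $z$ is even. So $P$ is positive exactly on the strictly positive functions, and (V1) and (V2) hold with $\nu=d$. Continuity at a strictly positive $z$ follows from monotonicity and homogeneity. Near any other $z$, the bodies lie in a thin slab of a fixed ball, so $P$ is continuous there too.

Aleksandrov's variational lemma \cite[Section 7.5]{Schneider} states that, for strictly positive $z$ and continuous $x$, the derivative of $P(z+sx)$ at $s=0$ is the integral of $x$ against the surface area measure of $[z]$. This gives (V3). A seminorm $a$ is the support function of a compact convex set $L$, and for $x=a$ this integral is $d$ times the mixed volume of $d-1$ copies of $[z]$ with $L$. Mixed volumes are monotone under inclusion \cite[Section 5.1]{Schneider}, and $[z+sa]$ grows with $s$. So the derivative of $P(z+sa)$ is non-decreasing, which gives (V4).
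\end{proof}

\begin{proposition}\label{prop:two}
For every $c<2$ and all sufficiently large $d$, there is an instance of Theorem~\ref{thm:feige} with $\epsilon=1$ in which the event has probability less than $e^{-cd}$.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_n$ be independent standard Gaussian vectors in $\R^d$, let $\ell_n=\max_i\|v_i\|_2^2$, and let $\sigma_i$ be independent uniform signs. Take $A_i=v_iv_i^\top/\ell_n$ and $\xi_i=1-\sigma_i$. The event in Theorem~\ref{thm:feige} becomes
\[
S_n:=n^{-1/2}\Bigl(\ell_nI+\sum_i\sigma_iv_iv_i^\top\Bigr)\succ0.
\]
For a symmetric matrix $C$, we have $\E[(v_i^\top Cv_i)^2]=(\tr C)^2+2\tr C^2$. Also $\ell_n/\sqrt n\to0$ in probability when $d$ is fixed. By the central limit theorem, $S_n$ converges in distribution to $gI+H$. Here $g$ is a standard Gaussian, and $H$ is an independent matrix from the Gaussian orthogonal ensemble with off-diagonal variance one. Since the PSD cone is closed, for any $\beta\in(0,2)$ we get
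\[
\limsup_{n\to\infty}\Pr(S_n\succ0)\le\Pr(g\ge\beta\sqrt d)+\Pr\bigl(\lambda_{\min}(H)\ge-\beta\sqrt d\bigr).
\]
The first term is at most $e^{-\beta^2d/2}$. The empirical spectral measure of $H/\sqrt d$ satisfies a large deviation principle at speed $d^2$, with a good rate function that vanishes only at the semicircle law on $[-2,2]$ \cite{BG}. So the second term is $e^{-\Omega_\beta(d^2)}$.

Choose $\beta$ with $\beta^2/2>c$, then take $d$ large, and then take $n$ large. The probability over the $v_i$ and $\sigma_i$ is then less than $e^{-cd}$, and so the same holds for some fixed choice of the $v_i$.
\end{proof}

\end{document}
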